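\documentclass[11pt,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\def\R{{\mathbb R}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{An Exact Verification Theorem for Multi-Dimensional Stochastic
Harvesting with Density-dependent Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a necessary and sufficient form of the verification theorem of
Alvarez, Lungu and \O ksendal for harvesting interacting populations. The
coefficients are continuous and locally Lipschitz in the state, the noise may
be degenerate, and the survival set is any open set. Prices are continuous and
bounded below, but need not be monotone. We prove that the value function is
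the smallest lower semicontinuous supersolution, and a pointwise limit of smooth
supersolutions on subdomains exhausting the state space. Where the value is
finite, this characterizes optimal strategies and optimal chattering policies.

For positive prices, a finite value function is the infimum of the globally
defined smooth supersolutions if and only if it is continuous. If the survival
set is an upper subset of the positive orthant, the coefficients are regular up
to its boundary and a Lyapunov condition holds, we identify this infimum at
every point: it is the right limit of the value in the initial stocks.
\end{abstract}

\section{Introduction}

A manager who harvests several interacting species faces random stocks, a risk
of extinction, and unit prices that move with the stocks. Scarcity raises market
prices but also search costs, so the net price may rise, fall or change sign as
a stock varies. The resulting singular control problem can rarely be solved in
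closed form. One therefore needs a test which decides whether a proposed policy
is optimal.

The usual test is a verification theorem. Extending \cite{A} and \cite{LO},
Alvarez, Lungu and \O ksendal \cite[Theorem 2.1]{ALO} considered prices $\pi$
that are nonincreasing in all densities. They proved that every nonnegative
$C^2$ function with $\nabla\varphi\ge\pi$ and $L\varphi\le0$, where $L$ is the
generator, dominates the value function $\Phi$. It equals $\Phi$ if some
strategy makes these inequalities tight and satisfies a transversality
condition. The theorem does not say whether such bounds can come close to
$\Phi$. Moreover, its optimality test concerns a single strategy, whereas the
optimum may be reached only by a chattering limit.

Viscosity methods for related models with regime switching are developed in
\cite{SSZ,SZ}, including a comparison theorem under state constraints in
\cite{SZ}. The closest later work is \cite{HTPY}. It extends the verification
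theorem to harvesting and seeding, again for $C^2$ functions and nonincreasing
prices, and shows that a finite value is a viscosity solution. There the
possibility of seeding makes the value Lipschitz; in the present problem it can
be discontinuous. Descriptions of the value as a smallest supersolution are
familiar from dividend problems \cite{AM}. Converses to verification theorems
are known as duality theorems: see \cite{FV} for regular controls, \cite{T} for
discounted singular control, and \cite{KS} for related linear programs. The
recent duality theorem for singular controls in \cite[Theorem 3.1]{BF} assumes
that the value is a classical solution. To our knowledge, none of these results
gives a converse for a degenerate harvesting problem that ends at extinction.

In Section 2 we prove such a converse (Theorem \ref{main}). For coefficients
that are locally Lipschitz in the state, we remove both the monotonicity of the
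prices and the smoothness of $\varphi$. We obtain an optimality test which is
necessary and sufficient wherever $\Phi$ is finite and which includes chattering
policies. Under further hypotheses we determine the best bound given by
globally defined $C^2$ functions, even at discontinuities of $\Phi$. Section 3
contains applications and counterexamples. In Section 4 we show that this bound
is exact for time homogeneous discounted problems with positive prices and
finite value, provided the noise can raise all stocks at once.

The smoothing arguments use known ideas: weighted inf-convolutions
\cite{I,CKSS}, Krylov's perturbation of the coefficients \cite{K}, and
Richberg's gluing method \cite{R,HLP}. Discontinuous values are handled by a
one-sided convolution which models a small reserve of every species. It is
related to Soner's inward shift for state constraints \cite{S}, but here
harvesting keeps the components of the reserve comparable, and this controls the
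second order terms.

\section{The main result}

Let $0<T_0\le\infty$, let $U\subset\R^n$ be open and put $S=(0,T_0)\times U$.
Inequalities between vectors, strict or not, hold in every component. We write
$\one=(1,\dots,1)$, $|x|_1=\sum|x_i|$, and $H[\xi]=\xi^TH\xi$ for a symmetric
matrix $H$. The symbols $\nabla$ and $D^2$ refer to the space variable. By
$G\Subset S$ we mean that $G$ is open with compact closure in $S$, and
\emph{lsc} stands for lower semicontinuous.

\emph{Throughout, $b:S\to\R^n$ and $\sigma:S\to\R^{n\times m}$ are continuous,
and Lipschitz in $x$ on compact subsets of $S$. The price $\pi:S\to\R^n$ is
continuous and bounded below.} With $\sigma_j$ the columns of $\sigma$, put
\[
Lw=w_t+b\cdot\nabla w+\tfrac12\sum_{j=1}^mD^2w[\sigma_j].
\]

Let $B$ be an $m$-dimensional Brownian motion on a filtered space satisfying the
usual conditions, and let $(s,x)\in S$. A \emph{harvesting strategy} is an
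adapted, right-continuous, nondecreasing process $\gamma$ in $\R^n$ with
$\gamma(s^-)=0$. Its continuous part is $\gamma^c$. The harvested populations
satisfy
\begin{equation}\label{sde}
dX(t)=b(t,X(t))dt+\sigma(t,X(t))dB(t)-d\gamma(t),\qquad X(s^-)=x.
\end{equation}
Fix sets $G_1\Subset G_2\Subset\cdots$ with union $S$. For $k$ so large that
$(s,x)\in G_k$, put
\[
\tau_k=\inf\{t\ge s:(t,X(t))\notin G_k\},\qquad T=\lim_k\tau_k .
\]
Cutting off the coefficients outside $G_{k+1}$ shows that \eqref{sde} has a
unique strong solution up to the \emph{terminal time} $T$ \cite[Chapter V]{P}.
Define
\[
J^{(\gamma)}(s,x)=E\int_{[s,T)}\pi(t,X(t^-))\cdot d\gamma(t),\qquad
\Phi(s,x)=\sup_{\gamma\in\Gamma}J^{(\gamma)}(s,x)\in[0,\infty].
\]
Here $\Gamma$ consists of the strategies for which the same expectation, with
each $\pi_i$ replaced by its negative part, is finite. An \emph{optimal
chattering policy} is a sequence $\gamma^j\in\Gamma$ with
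$J^{(\gamma^j)}(s,x)\to\Phi(s,x)$.

A \emph{supersolution} on an open set $G\subset S$ is an lsc function
$u:G\to[0,\infty]$ such that
\begin{itemize}
\item[(i)] $u(t,x)\ge u(t,y)+\pi(t,x)\cdot(x-y)$ whenever $(t,x),(t,y)\in G$ and
$y\le x$;
\item[(ii)] $Lw(t,x)\le0$ whenever $w$ is $C^2$ near $(t,x)\in G$ and $u-w$ has
a finite local minimum there.
\end{itemize}
We also use this notion with other continuous prices in place of $\pi$. For
$u\in C^2$, (ii) means $Lu\le0$, and (i) implies $\nabla u\ge\pi$. The minimum
of two supersolutions is a supersolution, and a supersolution remains one if the
price is lowered. The sum of two supersolutions, one of which is $C^2$, is a
supersolution for the sum of their prices. Put
\[
\Psi(s,x)=\inf\{\varphi(s,x):\ \varphi\in C^2(S)\text{ is a supersolution on }S\}.
\]

A \emph{test sequence} is a sequence of $C^2$ supersolutions $\varphi_k$ on
$G_{k+1}$. For such a function $\varphi$ and $\gamma\in\Gamma$ define the
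\emph{residual}
\begin{align}\label{res}
\mathcal R_k(\varphi,\gamma)=E\Big[&\int_s^{\tau_k}(-L\varphi)(t,X(t))dt
+\int_s^{\tau_k}(\nabla\varphi-\pi)(t,X(t))\cdot d\gamma^c(t)\\
&+\sum_{s\le t<\tau_k}\big\{\varphi(t,X(t^-))-\varphi(t,X(t))
-\pi(t,X(t^-))\cdot\Delta\gamma(t)\big\}\nonumber\\
&+\varphi(\tau_k,X(\tau_k^-))\Big].\nonumber
\end{align}
All four terms are nonnegative. The following hypotheses are used only where
stated.
\begin{itemize}
\item[(H0)] Either $\pi>0$, or there is a $C^2$ supersolution $W$ on $S$ for
some continuous price $q>0$.
\item[(H1)] $U\subset(0,\infty)^n$, and $U$ is an \emph{upper set}: $y\in U$ and
$x\ge y$ imply $x\in U$.
\item[(H2)] On bounded subsets of $S$, $b$ and $\sigma$ are uniformly continuous
and Lipschitz in $x$.
\item[(H3)] There is a $C^2$ supersolution $W$ on $S$ for a continuous price
$q>0$ such that $W(t,x)\to\infty$ as $|x|\to\infty$, uniformly for bounded $t$.
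Moreover, for each $\eps>0$ there is a continuous $p:\R^{1+n}\to\R^n$ with
compact support and $-\eps q\le\pi-p\le\eps q$ on $S$.
\end{itemize}
Finally, we say that (ND) holds at $(s,x)$ if $\sigma(s,x)\xi>0$ for some
$\xi\in\R^m$. This is true if $\sigma\sigma^T$ is invertible, and also if one
noise moves all stocks in the same direction.

\begin{theorem}\label{main}
{\bf a)} $\Phi$ is the smallest supersolution on $S$. The supremum defining it
can be restricted to strategies that harvest at finitely many deterministic
times.

\medskip\noindent
{\bf b)} There is a test sequence of $C^\infty$ functions converging to $\Phi$
at every point of $S$. If $\Phi(s,x)<\infty$, then for all $\gamma\in\Gamma$
\begin{equation}\label{gap}
\Phi(s,x)-J^{(\gamma)}(s,x)
=\min_{(\varphi_k)}\ \liminf_{k\to\infty}\mathcal R_k(\varphi_k,\gamma),
\end{equation}
the minimum being over all test sequences. A strategy $\gamma$ is then optimal
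if and only if $\mathcal R_k(\varphi_k,\gamma)\to0$ for some test sequence. A
sequence $(\gamma^j)$ is an optimal chattering policy if and only if
$\lim_j\lim_k\mathcal R_k(\varphi_k,\gamma^j)=0$ for some test sequence.

\medskip\noindent
{\bf c)} Assume {\rm(H0)} and let $\Phi$ be finite. Then $\Psi=\Phi$ on $S$ if
and only if $\Phi$ is continuous. In that case $\Phi$ is a locally uniform limit
of $C^\infty$ supersolutions on $S$.

\medskip\noindent
{\bf d)} Assume {\rm(H1)--(H3)}. Then $\Psi$ is finite and
\begin{equation}\label{right}
\Psi(s,x)=\lim_{a\downarrow0}\Phi(s,x+a\one)\qquad\text{for all }(s,x)\in S.
\end{equation}
For each $s$ we have $\Psi(s,x)=\Phi(s,x)$ for almost all $x$. If $b$ and
$\sigma$ are also Lipschitz in $t$ on bounded subsets of $S$, then $\Psi=\Phi$
at every point where {\rm(ND)} holds.
\end{theorem}

\paragraph{Remark}
In \cite{ALO} the price is nonincreasing, and the proof uses that points
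$y\le x$ of $U$ are joined in $U$ by a nondecreasing curve. Integration along
that curve shows that (i) is then equivalent to $\nabla\varphi\ge\pi$. So in
that setting $\Psi$ is the best bound obtainable from
\cite[Theorem 2.1 a)]{ALO}. Conditions (iii)--(vi) there make the first three
terms of \eqref{res} vanish, and (vii) corresponds to the fourth. Our Lipschitz
assumption is not made in \cite{ALO}. Once $X$ exists, it plays no role in Lemma
\ref{ito}, which is the argument of that paper. Inequality (i) is the one from
impulse control with no fixed cost; as a property of the value it also appears
in \cite[Proposition 2.4]{HTPY}.
\bigskip

Parts a) and b) rest on four lemmas.

\begin{lemma}\label{ito}
For every test sequence and every $\gamma\in\Gamma$,
\begin{equation}\label{id}
\varphi_k(s,x)-\mathcal R_k(\varphi_k,\gamma)
=E\int_{[s,\tau_k)}\pi(t,X(t^-))\cdot d\gamma(t)\longrightarrow J^{(\gamma)}(s,x).
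\end{equation}
Consequently $\liminf_k\varphi_k\ge\Phi$ on $S$.
\end{lemma}

\begin{proof}
Before $\tau_k$ the process $(t,X(t))$ stays in the compact set $\bar G_k$, so
\eqref{sde} gives $E|\gamma(\tau_k^-)|<\infty$. Apply It\^o's formula to
$\varphi_k$ on $[s,\tau_k)$. The stochastic integral has a bounded integrand and
mean zero, and rearranging gives the equality. The limit follows by monotone
convergence, applied separately to the positive and negative parts of $\pi$.
Finally, $\mathcal R_k\ge0$ and $\gamma$ is arbitrary.
\end{proof}

For $t<r<T_0$ and Borel $f\ge0$ put $P_{t,r}f(x)=E[f(X(r));\,r<T]$, where $X$ is
the unharvested process started at $(t,x)$.

\begin{lemma}\label{disc}
There is a supersolution $V$ on $S$ such that each $V(s,x)$ is a limit of values
of strategies harvesting at finitely many deterministic times. Moreover
\begin{equation}\label{exc}
V(t,\cdot)\ge P_{t,r}V(r,\cdot),\qquad t<r<T_0.
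\end{equation}
\end{lemma}

\begin{proof}
By the Markov property, $P_{t,r}P_{r,r'}=P_{t,r'}$. If $f\ge0$ is lsc, then
$P_{t,r}f(x)$ is lsc in $(t,x)$ for $t<r$. Indeed, on $\{r<T\}$ the path up to
time $r$ is a compact subset of some $G_k$. The solutions of the cut-off
equations depend continuously on $(t,x)$, uniformly on $[0,r]$ in probability
(we set $X=x$ before time $t$). Now use Fatou's lemma along almost surely
convergent subsequences.

Let $\mathcal T_k=2^{-k}\mathbb Z\cap(0,k\wedge T_0)$,
$D_k=2^{-k}\mathbb Z^n\cap[0,k]^n$ and
\[
\mathcal M^k_rf(x)=\max\{\pi(r,x)\cdot d+f(x-d):\ d\in D_k,\ x-d\in U\}\ \ge f(x).
\]
This operator preserves lower semicontinuity because $U$ is open. If
$t_1<\dots<t_l$ are the points of $\mathcal T_k$ larger than $t$, put
\[
V_k(t,\cdot)=P_{t,t_1}\mathcal M^k_{t_1}P_{t_1,t_2}\mathcal M^k_{t_2}
\cdots\mathcal M^k_{t_l}0,
\]
and put $V_k(t,\cdot)=0$ if there are none. By backward induction, $V_k(t,x)$ is
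the value of the strategy which, at each $t_j$ before extinction, takes the
first maximizing $d$ in a fixed ordering of $D_k$. This strategy is bounded, so
it lies in $\Gamma$.

Inserting operators $\mathcal M$ or enlarging $D_k$ can only increase the
expression for $V_k$. Hence $V_k\le V_{k+1}$, and $V_k$ satisfies \eqref{exc}.
Also, at times $t'$ near $t$, $V_k$ dominates the lsc function
$P_{t',t_1}\mathcal M^k_{t_1}\cdots\mathcal M^k_{t_l}0$, with equality at
$t'=t$. So $V_k$ is lsc. Thus $V=\sup_kV_k$ is lsc and satisfies \eqref{exc}.

If $t<r\in\mathcal T_k$, then $V_k(t,\cdot)\ge P_{t,r}\mathcal M^k_rV_k(r,\cdot)$.
For dyadic $r>t$ and dyadic $d\ge0$ it follows that
\[
V(t,x)\ge E\big[\big(\pi(r,X(r))\cdot d+V(r,X(r)-d)\big)^+;\ r<T,\ X(r)-d\in U\big].
\]
If $x-d\in U$, we let $r\downarrow t$ and get $V(t,x)\ge\pi(t,x)\cdot d+V(t,x-d)$
by Fatou's lemma. Lower semicontinuity extends this to all $d\ge0$ with
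$x-d\in U$, which is (i).

For (ii), let $w\le V$ near $(t,x)$ with equality there, and let $\tau$ be the
exit time of $X$ from a small ball around $x$. A fourth moment estimate gives
$P(\tau\le t+h)=O(h^2)$. By \eqref{exc}, $V\ge0$ and Dynkin's formula,
\[
w(t,x)\ge E[w(t+h,X(t+h));\,\tau>t+h]=w(t,x)+hLw(t,x)+o(h).
\]
Hence $Lw(t,x)\le0$.
\end{proof}

The next lemma carries (ii) through a convolution. The linear substitution in
its proof follows an idea used for quadratic convolutions in \cite{CKSS}.

\begin{lemma}\label{transfer}
Let $u$ satisfy {\rm(ii)} near $(r_0,y_0)$, let $\theta$ be an affine function
with slope $\theta'>0$, and let $\kappa>0$. Let $\psi$ and $w$ be $C^2$ near
$(r_0,y_0-x_0)$ and $(t_0,x_0)$ respectively. Suppose that
\[
u(r,y)+\psi(r,y-x)+(r-\theta(t))^2/\kappa-w(t,x)
\]
has a finite local minimum at $(r_0,y_0,t_0,x_0)$. Then, for all
$\beta,\xi_1,\dots,\xi_m\in\R^n$,
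\begin{equation}\label{tr}
\frac{w_t}{\theta'}+\beta\cdot\nabla w+\tfrac12\sum_jD^2w[\xi_j]
\le\psi_r+(b-\beta)\cdot\nabla\psi+\tfrac12\sum_jD^2\psi[\sigma_j-\xi_j]
\end{equation}
at these points, with $b$ and $\sigma$ evaluated at $(r_0,y_0)$.
\end{lemma}

\begin{proof}
Minimality in $x$ gives $\nabla w=-\nabla\psi$ and $D^2\psi-D^2w\ge0$. We may
assume that this matrix is positive definite: subtract $\eps|x-x_0|^2$ from $w$
and let $\eps\to0$ at the end. Then $\Theta(\xi,\zeta)=D^2\psi[\zeta-\xi]-D^2w[\xi]$
is minimized over $\xi$ at $\xi=A\zeta$, for some matrix $A$. Substitute
\[
t(r)=t_0+(r-r_0)/\theta',\qquad x(y)=x_0+A(y-y_0).
\]
Since $r-\theta(t(r))$ is constant, $u-\tilde w$ has a local minimum at
$(r_0,y_0)$, where $\tilde w(r,y)=w(t(r),x(y))-\psi(r,y-x(y))$. At that point
\[
\tilde w_r=w_t/\theta'-\psi_r,\qquad\nabla\tilde w=-\nabla\psi,\qquad
D^2\tilde w[\sigma_j]=-\Theta(A\sigma_j,\sigma_j)\ge-\Theta(\xi_j,\sigma_j).
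\]
Insert this in $L\tilde w\le0$ and add the identity
$\beta\cdot\nabla w=-\beta\cdot\nabla\psi$.
\end{proof}

\begin{lemma}\label{local}
Let $u$ be a supersolution on $S$ for any continuous price $\pi$, and let
$G\Subset S$ and $\eps>0$. There is a $C^\infty$ supersolution $\varphi$ on $G$
with $\varphi\le u+\eps$. If $u$ is finite and continuous, we can arrange that
$|\varphi-u|\le\eps$.
\end{lemma}

\begin{proof}
Take $G\Subset G'\Subset S$ and $K=\overline{G'}$. For suitable constants, the
function
\begin{equation}\label{ell}
\ell(t,x)=C'-Ct+\one\cdot x
\end{equation}
satisfies $\ell\ge1$ and $L\ell\le-1$ on $K$. It is a supersolution on $G'$ for
the price $\one$. Replace $u$ by $\min(u,N\ell)$ with $N\ge\max_K|\pi|$; in the
continuous case take $N$ so large that $u$ is unchanged on $K$. Now $u$ is a
supersolution on $G'$ and is bounded on $K$ by some $M$.

Fix $\eta>0$. Choose $\varrho>0$ such that the closed $2\varrho$-neighbourhood
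of $G$ lies in $G'$, and such that $\pi$ (and $u$, if continuous) varies by at
most $\eta$ over distances up to $2\varrho$ in $K$. Let $\Lambda$ be a Lipschitz
constant in $x$ for $b$ and $\sigma$ on $K$. Put $c=1+2\Lambda+2\Lambda^2$ and
\[
v(t,x)=\min_{(r,y)\in K}\Big\{u(r,y)+e^{-cr}\frac{|y-x|^2}{\lambda}
+\frac{(r-t)^2}{\kappa}\Big\}.
\]
Then $v\ge0$, $v\le u$ on $K$, and $v-|x|^2/\lambda-t^2/\kappa$ is concave. For
$(t,x)\in K$, any minimizer satisfies $|y-x|^2\le M\lambda e^{cr}$ and
$|r-t|^2\le M\kappa$. Fix $\lambda$ so small that, for all small $\kappa$,
minimizers lie within $\varrho$ of $(t,x)$. In the continuous case this gives
$v\ge u-\eta$ on $K$. Let $\varphi_0$ be the convolution of $v$ with a smooth
probability density supported in the ball of radius $\delta\le\varrho$.

We use two facts on concave functions \cite[Sections 6.3--6.4]{EG}. The
distributional Hessian is a negative semidefinite matrix of measures. At almost
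every point there is a second order Taylor expansion, whose coefficients are the
weak gradient and the density of the absolutely continuous part of the Hessian.

Fix $(t',x')\in G$, and put $\beta=b(t',x')$ and $\xi_j=\sigma_j(t',x')$. Let
$(t,x)$ be a point within $\delta$ of $(t',x')$ at which $v$ has a second order
expansion. Let $(r,y)$ be a minimizer and $z=y-x$. Both $|b(r,y)-\beta|$ and the
Euclidean norm $|\sigma(r,y)-\sigma(t',x')|$ are at most $\Lambda|z|+\omega$,
where $\omega\to0$ as $\kappa,\delta\to0$, uniformly in these points. Apply
Lemma \ref{transfer} with $\theta(t)=t$, taking for $w$ the Taylor polynomial
minus an arbitrarily small positive definite quadratic. At $(t,x)$ we obtain
\begin{align*}
v_t+\beta\cdot\nabla v+\tfrac12\sum_jD^2v[\xi_j]
&\le\frac{e^{-cr}}{\lambda}\big\{-c|z|^2+2|z|(\Lambda|z|+\omega)
+(\Lambda|z|+\omega)^2\big\}\\
&\le3\omega^2/\lambda .
\end{align*}
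The operator on the left has constant coefficients, and the singular part of the
Hessian of $v$ is negative semidefinite. Averaging therefore gives
$L\varphi_0(t',x')\le3\omega^2/\lambda$. Choose $\kappa$ and then $\delta$ so
small that $L\varphi_0\le\eta$ and $|\varphi_0-v|\le\eta$ on $G$.

Next suppose that $(t',x'-d)\in G$ with $d\ge0$. Let $(t,x)$ be any point within
$\delta$ of $(t',x')$, with minimizer $(r,y)$. Then $(r,y-d)\in G'$ is a
competitor for $v(t,x-d)$ with the same penalty. Thus
\[
v(t,x)-v(t,x-d)\ge u(r,y)-u(r,y-d)\ge(\pi(t',x')-\eta\one)\cdot d .
\]
Averaging shows that $\varphi_0$ satisfies (i) on $G$ for the price
$\pi-\eta\one$. So $\varphi=\varphi_0+\eta\ell$ is a supersolution on $G$, and
it has the required bounds if $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} a) and b)]
Let $u$ be a supersolution on $S$. Lemma \ref{local} gives a smooth test
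sequence with $\varphi_k\le u+1/k$. By Lemma \ref{ito},
\[
\Phi\le\liminf_k\varphi_k\le\limsup_k\varphi_k\le u .
\]
For $u=V$ we also have $V\le\Phi$. Hence $V=\Phi$, which proves a), and the
corresponding test sequence converges to $\Phi$.

Let $\Phi(s,x)<\infty$. By \eqref{id}, this sequence satisfies
$\mathcal R_k(\varphi_k,\gamma)\to\Phi(s,x)-J^{(\gamma)}(s,x)$ for every
$\gamma\in\Gamma$. For any other test sequence, Lemma \ref{ito} shows that the
lower limit of the residuals is at least this number. This proves \eqref{gap}
and both criteria.
\end{proof}

For part c) we glue the local approximations by Richberg's method.

\begin{lemma}\label{global}
Assume {\rm(H0)}. Every finite continuous supersolution $u$ on $S$ is a locally
uniform limit of $C^\infty$ supersolutions on $S$. In particular $\Psi\le u$.
\end{lemma}

\begin{proof}
If $\pi>0$, put $W=u$ and $q=\pi$. In both cases of (H0), $u+\eps W$ is a
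continuous supersolution for $\pi+\eps q$. Put $\bar u=u+\eps W+\eps(1+e^{-t})$.
A partition of unity gives a continuous $\varrho:S\to(0,\infty)$ such that
$|y-x|\le\varrho(t,x)$ implies $y\in U$ and
$(\pi+\frac\eps2q)(t,y)\ge\pi(t,x)$. Let $\eta=\eps\min(1,\varrho\min_iq_i)$.
It suffices to find $\varphi\in C^\infty(S)$ with
\begin{equation}\label{fine}
\bar u-\eta\le\varphi\le\bar u,\qquad L\varphi\le0,\qquad
\nabla\varphi\ge\pi+\tfrac\eps2q .
\end{equation}
Indeed, then $u\le\varphi\le u+\eps(W+2)$. For $y\le x$ with
$|x-y|\le\varrho(t,x)$, (i) follows by integration along the segment. For the
other $y\le x$ in $U$,
\[
\varphi(t,x)-\varphi(t,y)\ge(\pi+\eps q)(t,x)\cdot(x-y)-\eta(t,x)
\ge\pi(t,x)\cdot(x-y).
\]

Choose a locally finite family $O_j\Subset S$ and $\chi_j\in C_c^\infty(O_j)$
with $0\le\chi_j\le1$, such that the sets $\{\chi_j=1\}$ cover $S$. Choose
$\delta_j>0$ so that on $O_j$
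\[
\delta_j|L\chi_j|\le\eps e^{-t},\qquad
\delta_j|\nabla\chi_j|\le\tfrac\eps2\min_iq_i,\qquad2\delta_j\le\eta .
\]
Put $\eps_j=\frac15\min\{\delta_k:O_k\cap O_j\ne\emptyset\}>0$. By Lemma
\ref{local} there is a smooth supersolution $g_j$ on $O_j$ for $\pi+\eps q$ with
$|g_j-u-\eps W|\le\eps_j$. The function
$f_j=g_j+\eps(1+e^{-t})-\delta_j\chi_j$ satisfies the last two inequalities of
\eqref{fine} on $O_j$. Let $\zeta_j$ be independent random variables with a
smooth density supported in $[-1,1]$, and set
\[
\varphi(t,x)=E\min_{j:\,(t,x)\in O_j}\{f_j(t,x)+\eps_j\zeta_j\}.
\]

At a given point choose $k$ with $\chi_k=1$. The $k$th entry is at most
$\bar u-\frac35\delta_k$, while an entry with $\chi_j=0$ is at least
$\bar u-\frac25\delta_k$. Each entry is at least $\bar u-\frac75\delta_j$. This
proves the bounds on $\varphi$ in \eqref{fine}, and shows that entries with
$\chi_j=0$ never attain the minimum.

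Near any fixed point we may therefore use the fixed finite set $I$ of indices
for which that point lies in $\operatorname{supp}\chi_j$. There
$\varphi=F((f_j)_{j\in I})$, where $F(a)=E\min_{j\in I}(a_j+\eps_j\zeta_j)$.
The function $F$ is smooth and concave, and its partial derivatives satisfy
$F_j\ge0$ and $\sum F_j=1$. Hence $\varphi$ is smooth,
$\nabla\varphi=\sum F_j\nabla f_j\ge\pi+\frac\eps2q$, and
\[
L\varphi=\sum_jF_jLf_j
+\tfrac12\sum_{j,k}F_{jk}\,(\sigma^T\nabla f_j)\cdot(\sigma^T\nabla f_k)\le0 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} c)]
By a), $\Phi$ is an lsc supersolution and $\Phi\le\Psi$. If $\Phi$ is
continuous, apply Lemma \ref{global} to it. Conversely, $\Psi$ is upper
semicontinuous, so $\Psi=\Phi$ implies continuity.
\end{proof}

The noise condition enters only through the next lemma.

\begin{lemma}\label{noise}
If $\Phi(s,x)<\infty$ and {\rm(ND)} holds at $(s,x)$, then
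\[
\liminf_{a\downarrow0}\Phi(s+a^2,x+a\one)\le\Phi(s,x).
\]
\end{lemma}

\begin{proof}
Suppose the lower limit exceeds $\Phi(s,x)+\eps$ for some $\eps>0$. For the
unharvested process put $Y=X(s+a^2)$ and
\[
A_a=\{s+a^2<T,\ |Y-x|\le\sqrt a\},\qquad A'_a=A_a\cap\{Y\ge x+a\one\}.
\]
As $a\downarrow0$ we have $P(A_a)\to1$, and $(Y-x)/a$ converges in law to
$\sigma(s,x)B(1)$. So $\liminf P(A'_a)\ge\alpha:=P(\sigma(s,x)B(1)>\one)$, and
$\alpha>0$ by (ND). On $A_a$, lower semicontinuity gives
$\Phi(s+a^2,Y)\ge\Phi(s,x)-o(1)$. On $A'_a$, (i) gives
$\Phi(s+a^2,Y)\ge\Phi(s,x)+\eps-o(1)$. Now \eqref{exc} yields
$\Phi(s,x)\ge\Phi(s,x)+\alpha\eps$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} d)]
Fix $(s,x_0)\in S$ and $\eps\in(0,1)$, and take $p$ from (H3). We construct a
continuous supersolution whose value at $(s,x_0)$ is at most slightly larger
than $\Phi(s,x_0+a\one)$. Note that (H2) makes $b$ and $\sigma$ bounded on
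bounded sets.

\medskip\noindent\emph{Step 1: localization.}
Choose $T_1>s+1$ and $R$ such that, on $S$, $p(t,x)=0$ unless $t<T_1-1$ and
$|x|_1<R$. Let $C_0\ge0$ bound $\one\cdot b$ on the part of $S$ where $t\le T_1$
and $|x|_1\le R$. Put
\[
Z(t,x)=\alpha(t)\big(1+\min(|x|_1,R)\big),\qquad
\alpha(t)=e^{C_0(T_1-t)}\big((T_1-t)^+\big)^3\sup|p| .
\]
Then $Z$ is a supersolution for $p$. For (i), note that $Z$ is nondecreasing in
$x$ and that $\alpha\ge\sup|p|$ when $t<T_1-1$. For (ii), note that $Z$ is the
minimum of $\alpha(1+|x|_1)$ and $\alpha(1+R)$. Since $\alpha'\le-C_0\alpha$,
each of these functions has $L\le0$ wherever it equals $Z$.

With $M=\sup_SZ$, the function $u=\min(\Phi+\eps W,Z)$ is a supersolution for
$p$ with $0\le u\le M$. Choose $R_1>|x_0|_1$ such that $\eps W>M$ when $t<T_1$
and $|x|_1\ge R_1$. Put $T_2=T_0\wedge T_1$ and
\[
Q=\{(t,x)\in S:\ t<T_1,\ |x|_1<R_1\}.
\]
Let $\Lambda$ be a Lipschitz constant in $x$ for $b$ and $\sigma$ on the part of
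$S$ where $t<T_1$ and $|x|_1<R_1+1$. Take $\ell$ as in \eqref{ell}, with
$\ell\ge1$ and $L\ell\le0$ on $Q$, and put $\eta=\eps/\ell(s,x_0)$.

\medskip\noindent\emph{Step 2: the reserve.}
For $z>0$ and constants $N,\lambda>0$ let
\[
g(z)=|z|_1\Big(N+\lambda\sum_iz_i^{-2}\Big),\qquad\psi(r,z)=e^{c(T_1-r)}g(z).
\]
The functions $|z|_1$ and $|z|_1\sum z_i^{-2}$ are smooth, positive and
homogeneous. Hence there is a constant $C_n$, depending only on $n$, such that
\begin{equation}\label{cone}
|z||\nabla g|+|z|^2\|D^2g\|\le C_ng\qquad
\text{if }\ \max_iz_i\le\sqrt{2n}\,\min_iz_i .
\end{equation}
Set $c=C_n(\Lambda+1)^2$. Choose $N\ge\max(M+1,\sup|p|)$ so large that $p$
varies by at most $\eta$ over distances up to $2(M+1)/N$. For $a>0$ put
\[
\lambda=\frac{\eps e^{-cT_1}}{2n^2}\,a,\qquad\nu=\frac{\lambda}{M+1}.
\]
For $r>0$ we have $\psi(r,a\one)\le e^{cT_1}nNa+\eps/2$. From now on $a$ is so
small that this is at most $\eps$. By (H2) we can choose $\delta\in(0,\frac12)$
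such that $3\delta T_2\le(M+1)/N$ and
\begin{equation}\label{delta}
\Big|b(r,x)-\frac{b(t,x)}{1-\delta}\Big|\le\nu,\qquad
\Big|\sigma(r,x)-\frac{\sigma(t,x)}{\sqrt{1-\delta}}\Big|\le\nu
\end{equation}
whenever $(t,x),(r,x)\in Q$ and $|r-t|\le3\delta T_2$. Let
$0\le h\le\delta(T_2-s)/2$ and
\[
\theta(t)=s+h+(1-\delta)(t-s).
\]
The choice $h=0$ is always allowed. If the coefficients are Lipschitz in $t$, we
may also take $\delta=a^{3/2}$ and $h=a^2$ for small $a$, because $\nu$ is a
fixed multiple of $a$.

The map $\theta$ sends $[0,T_2]$ into $(0,T_2)$, and
$|\theta(t)-t|\le2\delta T_2$ there. Choose $\kappa>0$ so that
$\sqrt{\kappa(M+1)}$ is smaller than both $\delta T_2$ and the distance from
$\theta([0,T_2])$ to $\{0,T_2\}$. For $(t,x)\in Q$ define
\begin{equation}\label{conv}
v(t,x)=\inf_{0<r<T_2,\ z>0}
\Big\{u(r,x+z)+\psi(r,z)+\frac{(r-\theta(t))^2}{\kappa}\Big\}.
\end{equation}
This is meaningful by (H1). The competitor $(\theta(t),a\one)$ gives
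\begin{equation}\label{vb}
0\le v<M+1,\qquad v(s,x_0)\le u(s+h,x_0+a\one)+\eps .
\end{equation}
Since $g(z)\ge N|z|_1$ and $g(z)\ge\lambda/z_i$, every competitor with value at
most $M+1$ satisfies
\begin{equation}\label{comp}
z\ge\nu\one,\qquad|z|_1\le(M+1)/N\le1,\qquad|r-t|\le3\delta T_2,
\end{equation}
and has $r$ in a fixed compact subinterval of $(0,T_2)$. So the infimum is
attained and $v$ is lsc. If we keep $r$ and $y=x+z$ fixed at a minimizer and
vary $(t,x)$, we get a continuous local majorant of $v$ that touches it. Hence
$v$ is continuous.

\medskip\noindent\emph{Step 3: $v+\eta\ell$ is a supersolution on $Q$ for $p$.}
Let $(r,z)$ be a minimizer at $(t,x)$. If $d\ge0$ and $(t,x-d)\in Q$, we use the
same $(r,z)$ at $(t,x-d)$. By \eqref{comp} and the choice of $N$,
\[
v(t,x)-v(t,x-d)\ge p(r,x+z)\cdot d\ge(p(t,x)-\eta\one)\cdot d .
\]
Thus $v+\eta\ell$ satisfies (i).

Next compare $z$ with $z-\epsilon e_i$, where $e_i$ is the $i$th unit vector and
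$\epsilon>0$ is small. Minimality and (i) give
\[
\psi(r,z)-\psi(r,z-\epsilon e_i)\le u(r,x+z-\epsilon e_i)-u(r,x+z)\le N\epsilon .
\]
So $\partial_i\psi\le N$. Since $e^{c(T_1-r)}\ge1$, also $\partial_ig\le N$,
that is,
\[
\sum_jz_j^{-2}\le2|z|_1z_i^{-3}.
\]
Taking the largest $z_i$, we find $\max z_i\le\sqrt{2n}\min z_i$. Therefore
\eqref{cone} applies at $z$.

Now let $v-w$ have a local minimum at $(t,x)$. Apply Lemma \ref{transfer} with
$\beta=b(t,x)/(1-\delta)$ and $\xi_j=\sigma_j(t,x)/\sqrt{1-\delta}$. By
\eqref{delta} and $\nu\le|z|$, the vector $\beta$ and the matrix $(\xi_j)$
differ from $b(r,x+z)$ and $\sigma(r,x+z)$ by at most $(\Lambda+1)|z|$. Hence
\[
\frac{Lw(t,x)}{1-\delta}\le\big(-c+C_n(\Lambda+1)^2\big)\psi(r,z)=0 .
\]
So $v$ satisfies (ii), and so does $v+\eta\ell$.

\medskip\noindent\emph{Step 4: conclusion.}
Put $f=\min(v+\eta\ell+\eps W+\eps,\,Z)$ on $Q$, and $f=Z$ on $S\setminus Q$.
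Near a point of $S\cap\partial Q$ we have $Z<\eps$ or $\eps W>M$, so $f=Z$
there. Thus $f$ is continuous and satisfies (ii). It also satisfies (i) for $p$.
Indeed, if $(t,x)\in Q$, then $(t,y)\in Q$ for all $y\le x$ in $U$. If
$(t,x)\notin Q$, use $f(t,x)=Z(t,x)$ and $f\le Z$.

Since $p+\eps q\ge\pi$, the function $f+\eps W$ is a finite continuous
supersolution for $\pi$. As (H3) implies (H0), Lemma \ref{global} gives
$\Psi\le f+\eps W<\infty$. By \eqref{vb},
\[
\Psi(s,x_0)\le(\Phi+\eps W)(s+h,x_0+a\one)+3\eps+2\eps W(s,x_0).
\]
Let $a\downarrow0$ and then $\eps\downarrow0$. We obtain
\begin{equation}\label{final}
\Psi(s,x_0)\le\liminf_{a\downarrow0}\Phi(s+h,x_0+a\one)
\end{equation}
for $h=0$, and also for $h=a^2$ if the coefficients are Lipschitz in $t$. On the
other hand, $\Psi$ is upper semicontinuous and $\Psi\ge\Phi$, so
$\Psi(s,x_0)\ge\limsup_{a\downarrow0}\Phi(s,x_0+a\one)$. This proves
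\eqref{right}.

By (i) and the lower bound on $\pi$, the map $a\mapsto\Phi(s,x+a\one)+Ca$ is
nondecreasing for some $C$. So on each line parallel to $\one$, the functions
$\Psi(s,\cdot)$ and $\Phi(s,\cdot)$ differ at no more than countably many
points. By Fubini's theorem they agree almost everywhere. The last assertion
follows from \eqref{final} with $h=a^2$ and Lemma \ref{noise}.
\end{proof}

\section{Examples}

We first check the hypotheses of part d) for standard population models. We then
show why the theorem takes the form it does.

\begin{example}\label{lv}
Let $U=(0,\infty)^n$ and $T_0<\infty$. Let $b$ and $\sigma$ be Lipschitz on
bounded subsets of $S$, and let $\pi$ extend continuously to $\bar S$. Suppose
that for some vector $c>0$ and constants $C,k\ge0$
\[
c\cdot b\le C(1+|x|),\qquad|\sigma|\le C(1+|x|),\qquad|\pi|\le C(1+|x|)^k .
\]
This includes competitive Lotka--Volterra systems and the two-species
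predator--prey system, with noise proportional to the densities. Put
\[
W=e^{-Kt}(1+c\cdot x)^{k+2},\qquad q=e^{-Kt}(1+c\cdot x)^{k+1}c .
\]
For large $K$ we have $LW\le0$. Inequality (i) for $q$ follows from
$\alpha^{k+2}-\beta^{k+2}\ge\alpha^{k+1}(\alpha-\beta)$ for $0<\beta\le\alpha$.
Since $\pi_i/q_i\to0$ uniformly as $|x|\to\infty$, we get $p$ by cutting off a
continuous extension of $\pi$. So (H1)--(H3) hold.

Hence \eqref{right} is valid for any such noise, including $\sigma=0$. Moreover
$\Psi=\Phi$ on all of $S$ if, for instance, the $i$th population has the noise
term $\kappa_iX_idB_1$ with $\kappa_i>0$. No monotonicity of $\pi$ is needed.
\end{example}

\begin{example}
For general prices, (i) cannot be replaced by $\nabla\varphi\ge\pi$. Take
$U=(0,\infty)$, $b=\sigma=0$ and $\pi(t,x)=x$. The function $x^2$ is a
supersolution, and a single harvest of almost the whole stock earns almost
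$x^2$. So $\Phi=x^2$. The smaller function $\varphi=x^2/2$ nevertheless
satisfies $\varphi_x=\pi$ and $L\varphi=0$.
\end{example}

\begin{example}
The right limit in \eqref{right} can exceed the value. Take $U=(0,\infty)$,
$T_0=3$, $b=t-1$, $\sigma=0$ and $\pi=1$. This is a case of Example \ref{lv}.
For $s<1$ put $x^*=(1-s)^2/2$. The unharvested stock is $x-x^*+(t-1)^2/2$, and
before extinction it bounds the cumulative harvest.

If $x\le x^*$, extinction occurs by time $1$, and $\Phi(s,x)=x$. If $x>x^*$, we
can wait until just before time $3$, and $\Phi(s,x)=x-x^*+2$. Therefore
\[
\Phi(s,x^*)=x^*<2=\Psi(s,x^*).
\]
At this point no globally defined $C^2$ supersolution comes close to the value,
whereas the test sequence of part b) converges to it.
\end{example}

\begin{example}
Formula \eqref{right} can fail if $U$ is not an upper set. Take $T_0=4$,
$b=(1,(x_1-2)^+)$, $\sigma=0$, $\pi=(0,1)$ and
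\[
U=(0,\infty)^2\setminus\Big(\big(\{1\}\times[1,\infty)\big)
\cup\big(\{2\}\times(0,1]\big)\Big).
\]
Conditions (H2) and (H3) hold as in Example \ref{lv}. Start with $x_1<1$. The
process has no upward jumps, so $X_1$ can pass level $1$ only when $X_2<1$.
Since $X_2$ does not grow while $X_1\le2$, level $2$ cannot be passed
afterwards. Hence $\Phi(s,x)=x_2$ for $x_1<1$.

A $C^2$ supersolution $\varphi$ is nonincreasing along unharvested paths. So
$\varphi(\frac12,(\frac12,y))\ge\varphi(\frac32,(\frac32,y))$ for $y<1$. For
$y>1$, waiting until just before time $4$ shows that
$\varphi(\frac32,(\frac32,y))\ge\Phi(\frac32,(\frac32,y))\ge y+2$. Letting
$y\to1$ from both sides gives $\Psi(\frac12,(\frac12,1))\ge3$. The right side of
\eqref{right} at this point is $1$.
\end{example}

\section{Discussion on the time homogeneous case}

For discounted problems with time homogeneous data, the noise condition can
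replace all of (H1)--(H3). Let $T_0=\infty$, let $b$ and $\sigma$ depend on $x$
only, and let $\pi(t,x)=e^{-\rho t}p(x)$ with $\rho>0$.

\begin{theorem}\label{hom}
In this setting let $U$ be any open set. Assume {\rm(H0)}, for instance $p>0$,
and assume that {\rm(ND)} holds everywhere. Then $\Phi$ is finite on $S$ if and
only if there is a $C^2$ supersolution on $S$. In that case $\Phi$ is
continuous, $\Phi=\Psi$, and $\Phi$ is a locally uniform limit of $C^\infty$
supersolutions on $S$.
\end{theorem}

\begin{proof}
A $C^2$ supersolution dominates $\Phi$, which is then finite. Conversely, let
$\Phi$ be finite. By Theorem \ref{main} a), $\Phi$ does not depend on the
filtered space. A shift of time therefore gives $\Phi(t,x)=e^{-\rho t}F(x)$,
with $F$ lsc. For small $a$ and $|y-x|<a$, (i) gives $F(y)\le F(x+a\one)+O(a)$.
By Lemma \ref{noise},
\[
\limsup_{y\to x}F(y)\le\liminf_{a\downarrow0}F(x+a\one)\le F(x).
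\]
So $\Phi$ is continuous, and Theorem \ref{main} c) gives the rest.
\end{proof}

Finiteness is often easy to check. Let $U\subset(0,\infty)^n$, let $p$ be
bounded, and suppose $c\cdot b\le C+\rho\,c\cdot x$ for some vector $c>0$ and
some $C\ge0$. Then a multiple of $e^{-\rho t}(c\cdot x+C/\rho)$ is a
supersolution, and (H0) holds. This needs no growth or boundary condition on
$\sigma$, so demographic noise of the form $\sqrt{X_i}\,dB_i$ is included.

Finally, consider \cite[Example 3.1]{ALO}. Here $U=(0,\infty)^2$, the
populations are independent Brownian motions with drifts $\mu_i$ and
volatilities $\sigma_i\ne0$, and $p_i(x)=\theta_ix_i^{-1/2}$ with $\theta_i>0$.
Put $H(x)=2\sum\theta_i\sqrt{x_i}$. Then
\[
e^{\rho t}L(e^{-\rho t}H)
=\sum_i\theta_ix_i^{-3/2}\big(\mu_ix_i-\tfrac14\sigma_i^2-2\rho x_i^2\big)
\]
is bounded above by some $M\ge0$. As $H$ is concave, $e^{-\rho t}(H+M/\rho)$ is
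a supersolution.

When $\mu_i^2\le2\rho\sigma_i^2$ for both $i$, the value is $e^{-\rho t}H$
\cite[Theorem 3.2 a)]{ALO}. When both inequalities fail, the formula proposed in
\cite[(3.16)]{ALO} cannot be the value: it is $O(|x|)$ near the origin, whereas
$\Phi\ge e^{-\rho t}H$ by \cite[(3.11)]{ALO}. Theorem \ref{hom} applies for all
parameter values. It does not give a closed formula, but it shows that the value
is continuous and equals the infimum of the nonnegative smooth functions with
$\nabla\varphi\ge\pi$ and $L\varphi\le0$.

\end{document}
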